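\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\osum}{\sideset{}{'}\sum}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bV}{\mathbf{V}}

\begin{document}

\title{A short proof of asymptotic normality for quasi-likelihood estimators in linear birth-and-death processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rates of a linear birth-and-death process counted at irregular times can be estimated by treating its transitions as Gaussian. A theorem of Davison, Hautphenne and Kraus states that the resulting estimators are consistent and asymptotically normal as the number of trajectories grows. We give a short proof, based on an identity for the quasi-likelihood ratio and one integration by parts. It needs no additional hypothesis when the trajectories are identically distributed, as in the original argument, and it applies to the global maximiser. When each trajectory has its own observation times, we show that the unrestricted statement is false, and our proof establishes it under two conditions on those times, neither of which can be dropped.
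\end{abstract}

\section{Introduction}

Populations are usually counted on a few occasions rather than followed continuously. For a linear birth-and-death process, equally spaced counts form a Galton--Watson process, and this leads to explicit estimators \cite{keiding,guttorp}. When the spacing is irregular, a convenient alternative is to maximise the quasi-likelihood in which each transition law is replaced by a normal law with the same mean and variance.

Estimators of this type have been widely studied. Gourieroux \textit{et al.}~\cite{gmt} and Bollerslev and Wooldridge \cite{bw} give a general theory under regularity conditions that must be checked for each model, and Chen and Hyrien \cite{ch} consider Markov branching processes. Long and Kimmel \cite{lk} simplify the Gaussian score equation for the birth-and-death process and study its root for large populations. The work closest to ours is that of Davison, Hautphenne and Kraus \cite{dhk}, whose Theorem~3 asserts consistency and asymptotic normality as the number of independent trajectories increases. Their proof, the only one we know of, first verifies the conditions of two general theorems on estimating equations \cite[Theorems 5.41 and 5.42]{vdv}, using optional stopping and explicit expressions for the score covariance and the Hessian. It then argues, through an analysis of hyperbolic functions, that the profile quasi-likelihood has at most one stationary point.

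Our proof dispenses with these steps, and the only limit theorem it quotes is Lyapunov's. The log quasi-likelihood ratio is linear in four statistics per transition, so its mean can be read off, and its fluctuations can be bounded without reference to the parameter. The ingredients are classical. Comparison with a Kullback--Leibler divergence goes back to Wald \cite{wald}; setting a quadratic drift against a Lipschitz fluctuation is the usual route to a rate of convergence \cite[Section~5.8]{vdv}; and our integration by parts is the one behind Koksma's inequality \cite[Chapter~2]{kn}. The parametrisation, the profile likelihood and the explicit maximisation for equal spacing are taken from \cite{dhk}.

The scope of the result needs a comment. The limit argument in \cite{dhk} is carried out for independent copies of one observed trajectory, and in that setting we prove the theorem in full. The statement in \cite{dhk} also allows the observation times to vary between trajectories, subject only to a lower bound on their spacing. In that generality it is false, as is the claim that the stationary point is unique. We prove it for varying times under the conditions \eqref{bounded} and \eqref{spread} below.

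Section~2 describes the model, and Section~3 states the theorem and provides the two tools used to prove it. Section~4 gives the counterexamples. The proof of the theorem is in Appendix~A.

\section{Replicated linear birth-and-death processes}

In a linear birth-and-death process (LBDP), a population of size $k$ gains a member at rate $k\lambda$ and loses one at rate $k\mu$. We set $\xi=\lambda+\mu$, $\omega=\lambda-\mu$ and $\theta=(\xi,\omega)^\top$, so that
\[
\begin{pmatrix}\lambda\\ \mu\end{pmatrix}=\bD\theta,\qquad \bD=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
Starting from $k$ individuals, the population size after time $\tau$ has mean $km$ and variance $k\sigma^2$ \cite{kendall}, where
\begin{equation}\label{moments}
m=e^{\omega\tau},\qquad \sigma^2=\xi v,\qquad v=\int_\tau^{2\tau}e^{\omega s}\,\mathrm{d}s .
\end{equation}
Thus $v=m(m-1)/\omega$ if $\omega\neq0$. These functions are positive and smooth for $\tau>0$ and $\theta\in\Theta:=(0,\infty)\times\mathbb{R}$, including at $\omega=0$. A subscript $0$ denotes evaluation at the true parameter $\theta_0$, under which all probabilities are computed.

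Let $Z_1,Z_2,\ldots$ be independent LBDPs with rates $\lambda_0>0$ and $\mu_0\geq0$ and known initial sizes $a_i\geq1$. The $i$th is scheduled for observation at times $0=t_{i,0}<t_{i,1}<\cdots<t_{i,N_i}$, where $N_i\geq1$, and is abandoned once it is seen to be extinct. Its $j$th transition is described by
\[
\tau_{i,j}=t_{i,j}-t_{i,j-1},\qquad X_{i,j}=Z_i(t_{i,j-1}),\qquad Y_{i,j}=Z_i(t_{i,j}).
\]
We call $\tau_{i,j}$ a \emph{gap}, and usually omit the indices. The symbol $\sum$ denotes summation over all $i\leq M$ and $j\leq N_i$, and $\sum'$ denotes summation over the $n$ transitions that are actually observed, namely those with $X>0$.

We suppose that there are positive constants $\epsilon$, $L$ and $A$ with
\begin{equation}\label{bounded}
\tau_{i,j}\geq\epsilon,\qquad t_{i,N_i}\leq L,\qquad a_i\leq A\qquad\text{for all } i,j.
\end{equation}
Then $N_i\leq L/\epsilon$ and $M\leq n\leq ML/\epsilon$. Every $X$ and $Y$ is stochastically smaller than the size at time $L$ of a pure birth process with rate $\lambda_0$ and $A$ ancestors, which is negative binomial. Their moments of each order are therefore bounded uniformly in $i$ and $j$, and the fourth-moment hypothesis of \cite{dhk} holds automatically.

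We say that the gaps are \emph{dispersed} if
\begin{equation}\label{spread}
\liminf_{M\to\infty}\ \frac1M\min_{t\in\mathbb{R}}\sum|\tau-t|>0 .
\end{equation}

\section{Gaussian quasi-likelihood}

The criterion maximised in \cite{dhk} is
\begin{equation}\label{lik}
\ell(\theta)=-\frac12\osum\left\{\log(2\pi X\sigma^2)+\frac{(Y-Xm)^2}{X\sigma^2}\right\},
\end{equation}
where $m$ and $\sigma^2$ are evaluated at the gap of the transition concerned. Writing $\nabla$ for the gradient in $\theta$, we define
\[
S_M=\nabla\ell(\theta_0),\qquad \bC_M=\var(S_M),\qquad \bI_M=-\E\{\nabla^2\ell(\theta_0)\},
\]
and $\bV_M=\bD\bI_M^{-1}\bC_M\bI_M^{-1}\bD$. The proof will show that $\bI_M$ and $\bC_M$ are positive definite.

\begin{theorem}\label{main}
Suppose that $\lambda_0>0$ and that \eqref{bounded} holds.
\begin{itemize}
\item[(a)] Let $K\subset\Theta$ be any compact rectangle with $\theta_0$ in its interior, let $\hat\theta$ maximise $\ell$ over $K$, and put $(\hat\lambda,\hat\mu)^\top=\bD\hat\theta$. Then, as $M\to\infty$, $\hat\theta-\theta_0=O_p(M^{-1/2})$ and
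\begin{equation}\label{clt}
\bV_M^{-1/2}\begin{pmatrix}\hat\lambda-\lambda_0\\ \hat\mu-\mu_0\end{pmatrix}\xrightarrow{d}\mathcal{N}(0,\mathrm{Id}_2).
\end{equation}
\item[(b)] If the gaps are all equal, or are dispersed, then $\ell$ attains its supremum over $\Theta$ with probability tending to one, and the conclusions of (a) hold for any global maximiser.
\end{itemize}
\end{theorem}

If the trajectories share their initial size and observation times, then \eqref{bounded} is automatic and the gaps are necessarily equal or dispersed. Moreover $\bI_M=M\bI_1$ and $\bC_M=M\bC_1$. Hence, with no further assumption, the global maximiser is consistent and
\[
\sqrt M\begin{pmatrix}\hat\lambda-\lambda_0\\ \hat\mu-\mu_0\end{pmatrix}\xrightarrow{d}\mathcal{N}\left(0,\ \bD\bI_1^{-1}\bC_1\bI_1^{-1}\bD\right),
\]
which is the limit given in \cite{dhk}. We maximise over $\Theta$ in order to include the case $\mu_0=0$. If $\mu_0>0$, consistency shows that imposing $\lambda,\mu>0$ leaves the maximisers unchanged with probability tending to one.

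Our first tool is an identity. For a transition with $X>0$, let
\[
\eta=\frac{Y-Xm_0}{\sigma_0X^{1/2}},\qquad r=\frac{\sigma_0^2}{\sigma^2},\qquad d=\frac{m-m_0}{\sigma_0}.
\]
Given the earlier observations, $\eta$ has mean zero and variance one, whereas $r$ and $d$ are smooth non-random functions of $(\theta,\tau)$. Since $(Y-Xm)^2/(X\sigma^2)=r(\eta-dX^{1/2})^2$, expanding the square gives
\begin{equation}\label{identity}
\ell(\theta_0)-\ell(\theta)=\frac12\osum\left\{(r-1-\log r)+rd^2X+(r-1)(\eta^2-1)-2rdX^{1/2}\eta\right\}.
\end{equation}
The first two terms in the braces are non-negative and the last two have mean zero. Each is a smooth function of $(\theta,\tau)$ multiplied by a random variable that does not involve $\theta$.

Our second tool bounds all sums of this form at once. For a Lipschitz function $f$ on $[\epsilon,L]$, let $\|f\|$ be the sum of $\sup|f|$ and its Lipschitz constant.

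\begin{lemma}\label{parts}
Assume \eqref{bounded}, and let $U_{i,j}$ be functions of $Z_i$ with uniformly bounded variances. There are random variables $W_M=O_p(M^{1/2})$ such that, simultaneously for all Lipschitz $f$,
\[
\left|\sum f(\tau)(U-\E U)\right|\leq\|f\|\,W_M .
\]
\end{lemma}

\begin{proof}
Let $B(t)=\sum\mathbf{1}_{\{\tau\leq t\}}(U-\E U)$. This is a sum of $M$ independent centred variables with bounded variances, so $\E|B(t)|=O(M^{1/2})$ uniformly in $t$. As $f(\tau)=f(L)-\int_\tau^Lf'(t)\,\mathrm{d}t$, the sum to be bounded equals $f(L)B(L)-\int_\epsilon^Lf'(t)B(t)\,\mathrm{d}t$. We may therefore take $W_M=|B(L)|+\int_\epsilon^L|B(t)|\,\mathrm{d}t$, whose mean is $O(M^{1/2})$.
\end{proof}

\section{Counterexamples}

Both examples below have $a_i=N_i=1$ for all $i$, and both satisfy the hypotheses stated in \cite[Theorem~3]{dhk}. They are not used in the proof of Theorem~\ref{main}.

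\subsection{Unbounded observation times}

Let $\tau_{i,1}=i$, so that the gaps are dispersed, and let $0<\lambda_0<\mu_0$. Since $\pr(Y_{i,1}>0)\leq\E Y_{i,1}=e^{\omega_0i}$, every $Y_{i,1}$ is zero with probability at least $\prod_{i\geq1}(1-e^{\omega_0i})>0$. On this event the data are the same whatever the parameter, so no estimator can be consistent at two different subcritical parameter values. The bound $L$ in \eqref{bounded} thus cannot be omitted.

\subsection{A single exceptional gap}

Let $\tau_{1,1}=2$ and $\tau_{i,1}=1$ for $i\geq2$. Then \eqref{bounded} holds, but the gaps are neither equal nor dispersed. If $\mu_0>0$, the event $\{Y_{1,1}=0\}$ has a positive probability that does not depend on $M$. For $\omega<0$, put $q=e^\omega$ and $\xi=|\omega|/\{q(1-q)\}$; as $\xi>|\omega|$, both rates are positive. Then $\sigma^2$ equals $1$ for $\tau=1$ and $q(1+q)$ for $\tau=2$, so on this event
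\[
-2\ell(\theta)=M\log(2\pi)+\log\{q(1+q)\}+\frac{q^3}{1+q}+\sum_{i=2}^M(Y_{i,1}-q)^2\longrightarrow-\infty
\]
as $\omega\to-\infty$. Hence no global maximiser exists, however large $M$ is, and the condition in Theorem~\ref{main}(b) cannot be omitted.

By Theorem~\ref{main}(a), the profile $\sup_\xi\ell(\xi,\omega)$ nevertheless has a local maximum near $\omega_0$ with probability tending to one. When it also tends to $+\infty$ as $\omega\to-\infty$, it has a second stationary point, contrary to the uniqueness asserted in Part~2 of the proof in \cite{dhk}.

\bigskip
\begin{center}
{\large\bf APPENDIX A: Proof of Theorem \ref{main}}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Part~1 proves (a), and Part~2 reduces (b) to (a). The letters $c$ and $C$ denote positive constants that do not depend on $M$, $i$ or $j$ and may change from line to line.

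\paragraph{Part 1}

Write $\ell(\theta_0)-\ell(\theta)=H(\theta)+R(\theta)$, where $H$ is the expectation and $R$ is centred; both vanish at $\theta_0$. By \eqref{identity},
\[
H(\theta)=\frac12\sum\left\{(r-1-\log r)\,\pr(X>0)+rd^2\,\E X\right\}.
\]
On the compact set $K\times[\epsilon,L]$ we have
\[
r-1-\log r\geq c(\log r)^2,\qquad rd^2\geq c(\omega-\omega_0)^2,\qquad |\xi-\xi_0|\leq C(|\log r|+|\omega-\omega_0|),
\]
because $r$ and $\partial m/\partial\omega=\tau m$ are bounded away from zero, and $\log(\xi_0/\xi)=\log r+\log(v/v_0)$. Keeping only the $M$ terms with $j=1$, for which $X\geq1$, we obtain
\begin{equation}\label{drift}
H(\theta)\geq cM|\theta-\theta_0|^2,\qquad\theta\in K.
\end{equation}
It follows that $\nabla H(\theta_0)=0$, so that $\nabla R(\theta_0)=-S_M$, and that the eigenvalues of $\bI_M=\nabla^2H(\theta_0)$ are at least $cM$. The derivatives of $H$ up to order three are $O(M)$ uniformly on $K$.

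Next apply Lemma~\ref{parts} to the four terms of \eqref{identity}, taking $U$ to be $1$, $X$, $\eta^2-1$ or $X^{1/2}\eta$ when $X>0$, and zero otherwise. The first and second $\theta$-derivatives of their coefficients, regarded as functions of $\tau$, have norms bounded uniformly in $\theta\in K$. Hence
\begin{equation}\label{noise}
\sup_{K}\left(|\nabla R|+|\nabla^2R|\right)=O_p(M^{1/2}).
\end{equation}

Let $h=\hat\theta-\theta_0$. Since $\ell(\hat\theta)\geq\ell(\theta_0)$, \eqref{drift} and \eqref{noise} give
\[
cM|h|^2\leq H(\hat\theta)\leq-R(\hat\theta)\leq|h|\,O_p(M^{1/2}),
\]
so $h=O_p(M^{-1/2})$. With probability tending to one, $\hat\theta$ is therefore interior to $K$, and then
\[
0=\nabla H(\hat\theta)+\nabla R(\hat\theta)=\bI_Mh+O(M|h|^2)-S_M+|h|\,O_p(M^{1/2}).
\]
Both error terms are $O_p(1)$, so
\begin{equation}\label{linear}
\hat\theta-\theta_0=\bI_M^{-1}S_M+O_p(M^{-1}).
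\end{equation}

It remains to standardise the score. Differentiating \eqref{identity} at $\theta_0$ gives $S_M=\sum s$, where $s=0$ if $X=0$ and otherwise
\[
s=\tfrac12(\eta^2-1)\,\nabla\log\sigma^2+X^{1/2}\eta\,\nabla m/\sigma_0 .
\]
These terms have uniformly bounded moments of each order. They are centred given the earlier observations, and so are uncorrelated; thus $u^\top\bC_Mu\geq\sum_{i=1}^M\E(u^\top s_{i,1})^2$ for every unit vector $u$. The vector $\nabla\log\sigma^2$ has first component $1/\xi_0$, while $\nabla m=(0,\tau m_0)^\top$, so the two are linearly independent and $u^\top s_{i,1}$ is a non-zero polynomial in $Y_{i,1}$. Since $\lambda_0>0$, the support of $Y_{i,1}$ is infinite, and so $\E(u^\top s_{i,1})^2>0$. For each of the finitely many values of $a_i$, this expectation is continuous in $(u,\tau_{i,1})$, and by compactness it is at least $c$.

The eigenvalues of $\bI_M$ and $\bC_M$ thus lie in $[cM,CM]$, and those of $\bV_M$ in $[c/M,C/M]$. Consequently $\bV_M^{-1/2}\bD\bI_M^{-1}S_M$, which has identity covariance matrix, is a sum of $M$ independent centred vectors whose third absolute moments total $O(M^{-1/2})$. By Lyapunov's central limit theorem it converges in distribution to $\mathcal{N}(0,\mathrm{Id}_2)$, and \eqref{linear} now gives \eqref{clt}.

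\paragraph{Part 2}

Suppose first that the gaps are equal. Then $\theta\mapsto(m,\sigma^2)$ is a diffeomorphism from $\Theta$ onto $(0,\infty)^2$, and up to an additive constant
\[
-2\ell=n\log\sigma^2+Q(m)/\sigma^2,\qquad Q(m)=\osum(Y-Xm)^2/X .
\]
At a stationary point, $m$ minimises the strictly convex quadratic $Q$ and $\sigma^2=Q(m)/n$, so such a point is the unique global maximiser of $\ell$. The estimator of Part~1 is stationary with probability tending to one, which proves (b) in this case.

Suppose now that the gaps are dispersed, and put
\[
\xi_\omega=\frac1n\osum\frac{(Y-Xm)^2}{Xv},\qquad G=\exp\left(\frac1n\osum\log v\right),\qquad F(\omega)=\xi_\omega G .
\]
If $\xi_\omega>0$, then $\ell(\cdot,\omega)$ is maximised only at $\xi_\omega$, where it equals $-(n/2)\log F(\omega)$ plus a term free of $\omega$. We claim that each of the following holds with probability tending to one, for any fixed $\rho$ and suitable positive constants:
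\begin{align}
c_\rho\leq\xi_\omega\leq C_\rho&\qquad\text{for all }|\omega|\leq\rho,\label{inner}\\
F(\omega)\geq c_1|\omega|&\qquad\text{for all }|\omega|\geq1.\label{outer}
\end{align}
These bounds suffice. By \eqref{inner}, there is a constant $C_1$ such that $F(\omega_0)\leq C_1$ with probability tending to one. Choose $\rho>\max(1,|\omega_0|,C_1/c_1)$, and a rectangle $K$ as in (a) that contains $[c_\rho,C_\rho]\times[-\rho,\rho]$. When the bounds hold, the value of $\ell$ at any $(\xi,\omega)\notin K$ is strictly exceeded at a point of $K$, namely at $(\xi_\omega,\omega)$ if $|\omega|\leq\rho$ and at $(\xi_{\omega_0},\omega_0)$ otherwise. The maximisers over $\Theta$ are then exactly those over $K$.

To prove \eqref{inner}, write
\[
n\xi_\omega=\osum(\sigma_0^2/v)\left(\eta^2-2dX^{1/2}\eta+d^2X\right).
\]
Uniformly in $|\omega|\leq\rho$, its mean $\sum(\sigma_0^2/v)\{\pr(X>0)+d^2\,\E X\}$ lies in $[cM,CM]$, and by Lemma~\ref{parts} it differs from its mean by $O_p(M^{1/2})$. As $M\leq n\leq ML/\epsilon$, \eqref{inner} follows.

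To prove \eqref{outer}, we keep only the transitions in which the count is unchanged, whose indicator is $J=\mathbf{1}_{\{Y=X>0\}}$. Let $\bar\tau=n^{-1}\sum'\tau$, $g_\pm(\tau)=\max\{\pm(\bar\tau-\tau),0\}$ and $b=1-e^{-\epsilon}$. By \eqref{moments},
\[
v=e^{\gamma\tau}\,\frac{1-e^{-|\omega|\tau}}{|\omega|},\qquad\text{where }\gamma=\begin{cases}2\omega,&\omega>0,\\ \omega,&\omega<0.\end{cases}
\]
For $|\omega|\geq1$ we therefore have $G/v\geq be^{\gamma(\bar\tau-\tau)}\geq b|\omega|g_\pm(\tau)$, the sign being that of $\omega$. Also $|1-m|\geq b$, so $(Y-Xm)^2/X\geq b^2J$ for each observed transition. Hence
\begin{equation}\label{tail}
F(\omega)\geq\frac{b^3|\omega|}{n}\sum Jg_\pm(\tau).
\end{equation}
A trajectory has no birth or death during $[0,L]$ with probability at least $p=e^{-A\xi_0L}$, so $\E J\geq p$. Lemma~\ref{parts} then gives $\sum Jg(\tau)\geq p\sum g(\tau)-O_p(M^{1/2})$ simultaneously for all $g\geq0$ with $\|g\|\leq L+1$, and in particular for the random functions $g_\pm$ and $|\tau-\bar\tau|$. Since $\bar\tau$ is the mean of the observed gaps,
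\[
\sum g_\pm(\tau)\geq\osum g_\pm(\tau)=\frac12\osum|\tau-\bar\tau|\geq\frac12\sum J|\tau-\bar\tau| .
\]
Combining these inequalities, we find that for both signs
\[
\sum Jg_\pm(\tau)\geq\frac{p^2}{2}\sum|\tau-\bar\tau|-O_p(M^{1/2}).
\]
By \eqref{spread}, the right-hand side is at least $cM$ with probability tending to one. Together with \eqref{tail} and $n\leq ML/\epsilon$, this proves \eqref{outer}, and hence the theorem. \hfill$\square$

\end{document}
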